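# Optimal approximation of offset volumes from sign queries

Claude

*Autonomous unpublished manuscript*

**Abstract—** Let $K\subset\mathbb R^m$, $m\ge2$, be an unknown compact set and let $0<\tau\le 1/10$ be a known margin. We determine how well the sign of $\operatorname{dist}(x,K)-\tau$ can be approximated on the unit cube from $n\ge\tau^{-m}$ noiseless sign queries. Up to constants depending only on $m$, the smallest worst-case expected error in volume is $(n\tau^m)^{-1}$ for $m=2,3$ and $(n\tau^m)^{-2/(m-1)}$ for $m\ge4$. No regularity of $K$ is assumed, and our algorithm never declares a colliding point free. For $m\ge3$, exact distance values would not improve the order. Dimension three is critical: another class of sets, with no larger order of entropy, forces an extra logarithm, which we avoid here by sampling along a space-filling curve. Deterministic or non-adaptive sign queries cannot do better than $(n\tau^m)^{-2/(m+1)}$.

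**Index Terms—** adaptive sampling, swept volume, membership queries, $r$-convex sets, space-filling curve.

## I. INTRODUCING THE PROBLEM AND THE ALGORITHM

We want to approximate, on $B_0=[0,1]^m$ with $m\ge 2$, the sign of
$$C(x)=\operatorname{dist}(x,K)-\tau ,$$
where $K$ is an unknown non-empty compact set and $0<\tau\le1/10$. When $K$ is the volume swept by a moving object, this is the case example of Perrin, Stasse, Lamiraux and Yoshida [14]. Their sampler evaluates $C$, and they prove its convergence without a rate. They also remark that the margin $\tau$ smooths the zero level set and so eases the approximation. We ask how much the margin is worth when only the *sign* of $C$ is available, as with a Boolean collision test.

Let $F=\{x\in B_0: C(x)\ge0\}$ be the free set. An algorithm knows $m,\tau,n$, makes at most $n$ queries in $B_0$, and returns a set $\hat F$. Its error is $\operatorname{vol}(F\triangle\hat F)$. A *sign query* returns the sign of $C(x)$, and a *value query* returns $C(x)$. Only queries are counted. We put
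$$\alpha=\min\{1,\,2/(m-1)\}.$$
For $n\tau^m\ge1$, we show that the best worst-case expected error with sign queries has order $(n\tau^m)^{-\alpha}$ (Theorems VI.1 and VII.1). The worst case is over all compact $K$. When $m\ge3$, value queries give the same order.

The difficulty is that the margin smooths one side only. The set $F$ is $\tau$-convex in the sense of [5], but it may contain arbitrarily thin sheets and infinitely many cavities, and it need not be locally contractible [4]. A negative sign gives no hint that such a piece is near.

The fast rates we know of for adaptive sampling exclude these pieces. The exponent $2/(m-1)$ is known, up to logarithms, when the whole frontier is a single graph with Lipschitz gradient [2], [8], [12]. The coarse-to-fine method of [3] assumes a cusp-free boundary, and the level-set bounds of [1] use values of a Hölder or smooth function. With independent uniform samples, the rate $(\log n/n)^{2/(m+1)}$ holds when a ball rolls on both sides of the frontier [16]. For arbitrary offsets, Jog [6] bounds the surface area and deduces learning guarantees from Gaussian examples. We know of no earlier analysis of adaptive sign queries for this class.

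An informal count shows why $m=3$ is delicate. At scale $h$ the frontier occupies about $h^{1-m}$ cells. In each, a sheet of thickness $\varepsilon$ may be hidden in a slab of thickness $h^2$. Searching all these slabs costs $h^{3-m}/\varepsilon$ queries. For $m=3$ all scales cost the same, so visiting each of them loses a logarithm. Proposition VII.1 shows that no argument based only on the entropy of the class can avoid this loss.

Our algorithm rests on three principles.

1) **Patches.** Around a free sample we grow a polytope until it captures the local shape of $F$. This also gives a hyperplane from which the rest of $F$ departs at most quadratically.

2) **Sweeping.** We look for new free points along a space-filling curve, close to the last hyperplane found. The search interval widens as time passes without a discovery. This is a controlled form of the crawling along the frontier suggested in [14].

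3) **Local refinement.** In each patch, $F$ is star-shaped and almost convex, and a multigrid search approximates it from inside.

**Notation and normalization.** $B(x,r)$ is a closed ball, and $h_E(u)=\max_{v\in E}v\cdot u$. The symbols $O$, $\lesssim$, $\gtrsim$, $\asymp$ hide constants depending only on $m$. The constants $A,A_0,\dots,A_3,c_0$ and $\sigma\le 1/m$ also depend only on $m$, and are fixed in section VI.

We cover $B_0$ by $\lceil1/(\sigma\tau)\rceil^m$ cubes of side $\sigma\tau$ and treat them separately. After translation and scaling by $1/\tau$, such a cube is $Q=[0,\sigma]^m$, and its intersection with $F$ is a compact set $S$. Testing $x\in S$ costs at most one sign query. Since an open half-space is a union of open unit balls,
$$\text{every point outside }S\text{ lies in an open unit ball disjoint from }S. \tag{1}$$

Algorithm 1 approximates $S$. It has an integer parameter $T\ge1$, and we set $\varepsilon=T^{-\alpha}$. Each patch comes with a ball, and a point is *marked* if it lies in the ball of a patch already listed. The next four sections explain how to grow a patch, draw the next sample, start a patch, and approximate inside a patch.

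**Algorithm 1.** Approximation of $S$.

```
1: Start with an empty list of patches.
2: for j = 1, ..., m do
3:   Forget the current anchor.
4:   for t = 1, ..., T do
5:     Draw a sample x (section III).
6:     if x is in S, is unmarked, and passes the seed test (section IV) then
7:       Grow a patch with centre x (section II) and add it to the list.
8:       If this patch is a j-anchor, make it the current anchor.
9: Approximate the body of every listed patch (section V); return the union.
```

## II. HOW TO GROW A PATCH

For a polytope $P$ with inradius $\iota(P)>0$, put $r(P)=\sqrt{\iota(P)/(16m)}$. A *seed* at $z\in S$ is such a polytope whose vertices lie in $S$ and for which $z\in P\subset B(z,r(P))$.

Given a seed, put $r=r(P)$. John's theorem [7] gives a point $y$ and an ellipsoid $E$ centred at $0$ with
$$y+E\subset P\subset y+mE .$$
We choose $O(1)$ points of $(y+AE)\cap B(z,r)$ such that the translates of $E/4$ by these points cover that set, and we query them. Let $P'$ be the convex hull of $P$ and of the queried points that lie in $S$. It is again a seed, since $r(P')\ge r$.

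If $\operatorname{vol}P'\ge2\operatorname{vol}P$, we repeat with $P'$. Otherwise we return $(z,r,y,E)$. Growing a polytope until its volume stalls is a classical way to round a convex body; see [11].

Any output of this procedure is called a *patch*, with centre $z$, ball $B(z,r)$ and *body* $\Omega=S\cap B(z,r)$. Its *thin direction* is a unit vector $u$ along a shortest axis of $E$. Its *type* is the least $j$ with $|u_j|\ge m^{-1/2}$.

## III. HOW TO DRAW THE NEXT SAMPLE

Let $\pi_j$ delete the $j$-th coordinate. A patch is a *$j$-anchor* if some unit vector $u$ satisfies
$$|u_j|\ge m^{-1/2}\quad\text{and}\quad h_E(u)\le A_1r^2 .$$
We fix such a $u$ and write the hyperplane $z+u^\perp$ as $x_j=H(\pi_jx)$.

We use a curve $\gamma:[0,1]\to[0,\sigma]^{m-1}$ that maps the uniform distribution to the uniform distribution and satisfies
$$|\gamma(\omega)-\gamma(\omega')|\lesssim|\omega-\omega'|^{1/(m-1)} . \tag{2}$$
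Peano curves have these properties [13], and for $m=2$ a linear map does. Using (2) to control sums over consecutive points is the idea of the space-filling heuristic for the travelling salesman problem [15].

At step $t$ of sweep $j$, we draw $\omega_t$ uniformly in $[(t-1)/T,\,t/T]$ and set $\pi_jx=\gamma(\omega_t)$. We then draw $x_j$ uniformly in an interval of length $\ell_t$:

- If there is no current anchor, the interval is $[0,\sigma]$.
- If the current anchor was created at step $s<t$, the interval is centred at $H(\gamma(\omega_t))$ and
$$\ell_t=A_2\big((t-s)/T\big)^{2/(m-1)} .$$

## IV. HOW TO START A PATCH

Growing every patch from a tiny cube could cost a logarithmic number of queries each time. We therefore borrow a shape from a neighbour.

Let $x\in S$ be unmarked. Take the listed patch whose centre $z'$ is nearest to $x$, let $u'$ be its thin direction, and put $d=\max\{|x-z'|,\sqrt\varepsilon\}\le1$. If the list is empty, put $d=1$ and take any unit vector $u'$.

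Let $X$ be a box centred at $0$, with half-length $d^2$ along $u'$ and half-length $d$ in $m-1$ orthogonal directions. The *seed test* succeeds if all the vertices of
$$P_0=x+\lambda X,\qquad \lambda=c_0(\varepsilon/d^2)^m,$$
lie in $S$. The box $P_0$ has inradius $\lambda d^2$ and lies in $B(x,\lambda d\sqrt m)$. We require $c_0\le1/(16m^2)$, so that $P_0$ is a seed at $x$ whenever the test succeeds.

## V. HOW TO APPROXIMATE INSIDE A PATCH

Write $E=L(B(0,1))$ with $L$ linear, and put $U=L^{-1}(\Omega-y)$. By Lemma VI.2 below, $U$ is a compact star-shaped neighbourhood of $0$. Let $g(v)=\min\{t\ge0:v\in tU\}$ be its gauge. For $t>0$, we have $g(v)\le t$ exactly when $y+Lv/t\in\Omega$, and one query decides this.

On each face of $[-1,1]^m$, let $\Gamma_h$ be the grid of mesh $h$, and let $I_h$ be piecewise multilinear interpolation on it. We take $h=1,\frac12,\frac14,\dots$ and stop after the first value $h_*$ with $h_*^2\le\varepsilon/r^2$.

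At each $v\in\Gamma_h$ we find a value $\tilde g(v)\in[g(v),g(v)+h^2]$ by moving from an initial guess in steps of $h^2$. The guess is $0$ when $h=1$, and it is the previous value when $v\in\Gamma_{2h}$. The other points are treated in increasing order of their number of *odd* coordinates, meaning odd multiples of $h$. For such a point, we pick the direction $e$ of an odd coordinate and use the mean of $\tilde g(v+he)$ and $\tilde g(v-he)$.

Finally we put $\hat g=I_{h_*}\tilde g+A_3h_*^2$ on each face, taking the largest value where faces meet. We extend $\hat g$ by positive homogeneity and return $\hat\Omega=y+L\{\hat g<1\}$.

## VI. CONVERGENCE RATE

**Theorem VI.1.** *Let $m\ge2$, $0<\tau\le1/10$ and $n\tau^m\ge1$. There is a randomized algorithm with the following properties for every non-empty compact $K$. On every run, it makes at most $n$ sign queries and returns a set $\hat F\subset\{x\in B_0:C(x)>0\}$. Moreover,*
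$$\mathbb E\operatorname{vol}(F\setminus\hat F)\lesssim(n\tau^m)^{-\alpha}.$$

The proof uses six lemmas. The first records two forms of the well-known semiconcavity of distance functions.

**Lemma VI.1.**

*(a) Let $P$ be the convex hull of finitely many points of $S$, with $\operatorname{diam}P\le\rho\le1/2$. If $B(x,\rho^2)\subset P$, then $x\in S$.*

*(b) If $B(y,\delta)\subset S$, $x\in S$, $0\le s\le1$ and $s|x-y|^2\le2\delta$, then $y+s(x-y)\in S$.*

*Proof:* Let $k$ range over the centres of the open unit balls disjoint from $S$, and put $\varphi_k(x)=|x-k|^2-1$. By (1), $S$ is the set where all the $\varphi_k$ are non-negative.

(a) Suppose $\varphi_k(x)<0$. Each vertex $p$ has $|p-k|\ge1>|x-k|$. Hence $2(p-x)\cdot(k-x)<|p-x|^2\le\rho^2$ and $|k-x|\ge1/2$. With $\nu=(k-x)/|k-x|$ we get $(p-x)\cdot\nu<\rho^2$. So $x+\rho^2\nu\notin P$, a contradiction.

(b) We have $\varphi_k(y)\ge2\delta$. The claim follows from the identity
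$$\varphi_k((1-s)a+sb)=(1-s)\varphi_k(a)+s\varphi_k(b)-s(1-s)|a-b|^2. \tag{3}$$
∎

**Lemma VI.2.** *If $A$ is large enough, every patch $(z,r,y,E)$ has the following properties.*

*(a) We have $r\le1/8$ and $y+E\subset B(z,r)$. The shortest semi-axis of $E$ lies in $[16r^2,16mr^2]$. In particular $\operatorname{vol}E\lesssim r^{m+1}$.*

*(b) For every $w\in y+E/2$, we have $B(w,4r^2)\subset S$, and $\Omega$ is star-shaped about $w$.*

*(c) Every $x\in S$ lies in $y+A_0(1+|x-z|^2/r^2)E$, where $A_0=3(m+1)A$.*

*Growing the patch from a seed $P_0$ takes $O(\log(2+r^{m+1}/\operatorname{vol}P_0))$ queries.*

*Proof:* The volume doubles at each repetition and all seeds lie in $Q$, so the procedure stops. Let $P$ be the seed that defines the output. Part (a) follows from $\iota(P)\le1/2$ and $y+E\subset P\subset y+mE$. The query bound follows from $\operatorname{vol}P\le m^m\operatorname{vol}E$.

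For $w\in y+E/2$ we have $B(w,8r^2)\subset P$. Lemma VI.1(a) with $\rho=2r$ gives $B(w,4r^2)\subset S$. Points of $\Omega$ are within $2r$ of $w$, so Lemma VI.1(b) completes the proof of (b).

Let $\|\cdot\|$ be the norm with unit ball $E$. We claim that $\Omega\subset y+AE$. Otherwise, by (b), some $x\in\Omega$ has $\|x-y\|=A$, and $\Omega$ contains $(x+y)/2+E/4$. One of the queried points $p$ lies in this last set, and $\|p-y\|\ge A/2-1/4$. The convex hull of $p$ and $y+E$ has volume $\gtrsim\|p-y\|\operatorname{vol}E$. For large $A$ this exceeds $2m^m\operatorname{vol}E\ge2\operatorname{vol}P$, which contradicts the stopping rule.

Since $z\in y+mE$, the point $y+(y-z)/m$ lies in $y+E\subset B(z,r)$. Thus $|y-z|\le mr/(m+1)$, and $B(y,r/(m+1))\subset B(z,r)$. For $x\in S$, define $s$ by
$$1/s=(m+1)(1+|x-y|^2/r^2).$$
Then $s|x-y|^2\le r^2$ and $s|x-y|\le r/(m+1)$. By Lemma VI.1(b), $y+s(x-y)\in\Omega$, so $\|x-y\|\le A/s$. As $|x-y|^2\le2|x-z|^2+2r^2$, this proves (c). ∎

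Applying (c) to $x$ and to $z$ gives, for every unit vector $u$,
$$|(x-z)\cdot u|\le A_0\,(2+|x-z|^2/r^2)\,h_E(u)\qquad(x\in S). \tag{4}$$
For the thin direction, this becomes
$$|(x-z)\cdot u|\lesssim r^2+|x-z|^2\qquad(x\in S). \tag{5}$$

**Lemma VI.3.** *The following hold if $A_1$ is large enough and $\sigma$ is then small enough.*

*(a) If $x$ lies in the body of a patch of radius $r$, and $(z',r',y',E')$ is any patch, then $r\lesssim r'+|x-z'|$.*

*(b) A patch whose centre lies in the body of a patch of type $j$ is a $j$-anchor. In particular, every patch of type $j$ is a $j$-anchor.*

*(c) If $(z,r,y,E)$ is a $j$-anchor and $x\in S\setminus B(z,r)$, then*
$$|x-z|\lesssim|\pi_j(x-z)|\quad\text{and}\quad|x_j-H(\pi_jx)|\lesssim|\pi_j(x-z)|^2 .$$

*Proof:* (a) Let $(z,r,y,E)$ be the first patch. Put $\rho=r'+|x-z'|$, and assume $s=\rho/r\le1$, since otherwise there is nothing to prove. We have $B(y,8r^2)\subset y+E/2$. So $S$ contains the ball $(1-s)x+sB(y,8r^2)$, whose radius is $8r\rho$. This ball lies in $B(x,2\rho)\subset B(z',3\rho)$. By (5) for the second patch, it lies in a slab of width $O(\rho^2)$. Hence $r\lesssim\rho$.

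(b) Let $(z,r,y,E)$ have type $j$ and thin direction $u$, and let $(z',r',y',E')$ have $z'\in\Omega$. Part (a) with $x=z'$ gives $r\lesssim r'$. The set $y'+E'/2$ lies in $S\cap B(z,r+r')$, so (5) gives $h_{E'}(u)\lesssim r'^2$. We take $A_1$ to be this implied constant. No constant so far depends on $\sigma$.

(c) Let $u$ be the vector fixed in section III. By (4),
$$|(x-z)\cdot u|\le3A_0A_1|x-z|^2 .$$
We choose $\sigma\le1/(6mA_0A_1)$. Since $|x-z|\le\sigma\sqrt m$, the right side is at most $|x-z|/(2\sqrt m)$. With $a=|\pi_j(x-z)|$ and $b=|x_j-z_j|$, we get
$$b/\sqrt m\le a+(a+b)/(2\sqrt m).$$
So $b\le(1+2\sqrt m)a$, which gives the first bound. The second follows from $|x_j-H(\pi_jx)|=|(x-z)\cdot u|/|u_j|$. ∎

Call a sequence of patches *spread* if $z_l\notin B(z_i,r_i)$ whenever $i<l$. The list built by Algorithm 1 is spread.

**Lemma VI.4.** *A spread sequence satisfies $\sum_ir_i^{m-1}\lesssim1$. For $0<\rho\le1$, it has $O(\rho^{1-m})$ centres at distance at least $\rho$ from all earlier centres.*

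*Proof:* It suffices to treat the patches of one type $j$. For two of them with $i<l$, we have $r_i<|z_l-z_i|$. Lemma VI.3(a) then gives $r_l\lesssim|z_l-z_i|$. By Lemma VI.3(b) and (c),
$$|\pi_jz_l-\pi_jz_i|\gtrsim|z_l-z_i|\gtrsim r_i+r_l .$$
Both claims follow by comparing volumes of disjoint balls centred at the points $\pi_jz_i$, in a bounded part of $\mathbb R^{m-1}$. ∎

**Lemma VI.5.** *If $c_0$ is small enough, there are Borel sets $G_1,\dots,G_m\subset S$, depending only on $S$ and $\varepsilon$, such that*
$$\operatorname{vol}\Big(S\setminus\bigcup_jG_j\Big)\lesssim\varepsilon .$$
*Whenever Algorithm 1 samples an unmarked point of $G_j$, the seed test succeeds and the resulting patch is a $j$-anchor.*

*Proof:* By (1), each point of $\partial S$ lies on the boundary of an open unit ball disjoint from $S$. It is not a density point of $S$, so $\partial S$ has measure zero.

A small enough cube is a seed at any interior point of $S$. Fix a patch at each such point. Select these patches one at a time, taking a centre outside the balls already selected, with radius at least half the supremum of the available radii. The sequence is spread. Either it stops, or its radii tend to $0$ by Lemma VI.4. In both cases the bodies $\Omega_i$ cover the interior of $S$.

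Put $\theta_i=\varepsilon r_i^{m-1}/\operatorname{vol}E_i$. Let $\Omega_i'=(1-\theta_i)\Omega_i+\theta_iy_i$ if $\theta_i<1$, and $\Omega_i'=\emptyset$ otherwise. By Lemma VI.2, $\Omega_i'\subset\Omega_i$ and $\operatorname{vol}\Omega_i\lesssim\operatorname{vol}E_i$. Hence
$$\operatorname{vol}(\Omega_i\setminus\Omega_i')\le m\theta_i\operatorname{vol}\Omega_i\lesssim\varepsilon r_i^{m-1}.$$
Let $G_j$ be the union of the $\Omega_i'$ over the selected patches of type $j$. Lemma VI.4 gives the volume bound.

Now let $x\in\Omega_i'$ be an unmarked sample, and put $D=\theta_iE_i/2$. Lemma VI.2(b) gives $x+D\subset\Omega_i$. Since $\operatorname{vol}E_i\lesssim r_i^{m+1}$,
$$\operatorname{vol}D=2^{-m}\varepsilon^mr_i^{m(m-1)}(\operatorname{vol}E_i)^{1-m}\gtrsim\varepsilon^mr_i^{1-m}.$$

Take $z',u',d,X$ as in section IV. We claim that $r_i\lesssim d$ and $D\subset O(1)X$. This is clear if the list is empty. Otherwise the patch at $z'$ has radius $r'<|x-z'|\le d$, so $r_i\lesssim d$ by Lemma VI.3(a). Then $x+D\subset S\cap B(z',O(d))$, and (5) gives $h_D(u')\lesssim d^2$. This proves the claim.

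It follows that
$$\operatorname{vol}D\gtrsim\varepsilon^md^{1-m}\asymp(\varepsilon/d^2)^m\operatorname{vol}X .$$
In linear coordinates where $X=[-1,1]^m$, the semi-axes of $D$ are $O(1)$ and their product is $\gtrsim(\varepsilon/d^2)^m$. So each of them is $\gtrsim(\varepsilon/d^2)^m$. For small $c_0$ we obtain $\lambda X\subset D$, and the test succeeds. The last assertion is Lemma VI.3(b). ∎

**Lemma VI.6.** *If $A_3$ is large enough, the procedure of section V makes $O(1+\varepsilon^{-(m-1)/2}r^{m-1})$ queries. The set $\hat\Omega$ lies in the interior of $\Omega$, and $\operatorname{vol}(\Omega\setminus\hat\Omega)\lesssim\varepsilon r^{m-1}$.*

*Proof:* By Lemma VI.2, $U$ is star-shaped about every point of $B(0,1/2)$ and lies in $B(0,2A_0)$. Thus $g(v)\asymp|v|$. For non-zero $v$ and $w$, the point $(v+w)/(g(v)+2|w|)$ is a convex combination of $v/g(v)$ and $w/(2|w|)$, so it lies in $U$. Hence $g$ is 2-Lipschitz.

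*Almost convexity.* Let $a,b\in U$ and $p\in[a,b]$, and suppose $s=|a-b|^2/16\le1$. We claim that $(1-s)p\in U$. Put $\bar p=y+Lp$. Since $|La-Lb|\le r|a-b|$, identity (3) gives $\varphi_k(\bar p)\ge-4sr^2$. Also $\varphi_k(y)\ge8r^2$ and $|\bar p-y|\le2r$. Using (3) again,
$$\varphi_k((1-s)\bar p+sy)\ge-4sr^2+8sr^2-4sr^2=0 .$$
This point also lies in $B(z,r)$, which proves the claim.

Take $v_0,v_1$ on one face and $t\in[0,1]$. Put $v=(1-t)v_0+tv_1$ and $\bar g=(1-t)g(v_0)+tg(v_1)$. Then $v/\bar g$ lies between $a=v_0/g(v_0)$ and $b=v_1/g(v_1)$, and $|a-b|\lesssim|v_0-v_1|$. If $s\le1/2$, the claim gives $g(v)\le\bar g/(1-s)$. If $s>1/2$, then $|v_0-v_1|\gtrsim1$. In both cases,
$$g(v)\le(1-t)g(v_0)+tg(v_1)+O(|v_0-v_1|^2). \tag{6}$$

*Cost.* Consider the second differences $\Delta=g(v+he)+g(v-he)-2g(v)$ on $\Gamma_h$. By (6), each is at least $-O(h^2)$. Along a grid line their sum telescopes to $O(h)$, so the sum of their absolute values is also $O(h)$. Over all lines and directions,
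$$\sum|\Delta|\lesssim h^{3-m}. \tag{7}$$
The search costs $O(1)$ at a point of $\Gamma_{2h}$ or when $h=1$, and $O(1+|\Delta|/h^2)$ at any other point. By (7), level $h$ costs $O(h^{1-m})$. The total is $O(h_*^{1-m})$, and $1/h_*\le\max\{1,2r/\sqrt\varepsilon\}$.

*Error.* The residual $\psi=g-I_{2h}g$ vanishes on $\Gamma_{2h}$. At a point of $\Gamma_h$ with an odd coordinate in direction $e$,
$$2\psi(v)=\psi(v+he)+\psi(v-he)-\Delta .$$
Induction on the number of odd coordinates, together with (7), gives $\sum_{\Gamma_h}|\psi|\lesssim h^{3-m}$. Therefore $\|I_hg-I_{2h}g\|_{L^1}\lesssim h^2$. Summing over dyadic $h<h_*$ gives $\|g-I_{h_*}g\|_{L^1}\lesssim h_*^2$, and so $\|\hat g-g\|_{L^1}\lesssim h_*^2$ on each face.

Applying (6) one coordinate at a time gives $g\le I_{h_*}g+O(h_*^2)$. So $\hat g\ge g$ for large $A_3$, and $\hat\Omega$ lies in the open subset $y+L\{g<1\}$ of $\Omega$. Finally,
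$$\operatorname{vol}(\Omega\setminus\hat\Omega)=\frac{|\det L|}{m}\sum_{\text{faces}}\int(g^{-m}-\hat g^{-m})\lesssim r^{m+1}h_*^2\le\varepsilon r^{m-1}.$$
∎

*Proof of Theorem VI.1:* We first show that Algorithm 1 always makes $O(T)$ queries, and that it misses an expected volume $O(\varepsilon)$. Note that $\varepsilon^{-(m-1)/2}\le T$.

*Queries.* Sampling and seed tests cost $O(T)$, and there are at most $mT$ patches. A patch started with parameter $d$ has $r\lesssim d$. This follows from Lemma VI.3(a), or from $d=1$ for the first patch. Its seed has volume $\gtrsim(\varepsilon/d^2)^{m^2}d^{m+1}$. By Lemma VI.2, growing it costs $O(\log(2d^2/\varepsilon))$.

The patches with $d\le2\sqrt\varepsilon$ therefore cost $O(T)$ together. For $i\ge1$, Lemma VI.4 allows $O((2^i\sqrt\varepsilon)^{1-m})$ patches with $2^i\sqrt\varepsilon<d\le2^{i+1}\sqrt\varepsilon$, and each costs $O(i)$. The sum over $i$ is $O(\varepsilon^{-(m-1)/2})$. By Lemmas VI.4 and VI.6, line 9 also costs $O(T)$.

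*Missed volume.* Fix a sweep $j$. Let $M_t$ be the marked set just before its step $t$, and let $M$ be the marked set at the end of the algorithm.

If the current anchor was created at step $s$, its centre projects to $\gamma(\omega_s)$, and $|\omega_t-\omega_s|\le2(t-s)/T$. By (2) and Lemma VI.3(c), we can fix $A_2$ so that the sampling interval contains every unmarked point of $S$ on the line $\pi_j^{-1}(\gamma(\omega_t))$. The same is true when there is no anchor.

For a Borel set $W\subset Q$, put
$$V_t(W)=\sigma^{m-1}\int_{(t-1)/T}^{t/T}\operatorname{length}\big(W\cap\pi_j^{-1}(\gamma(\omega))\big)\,d\omega .$$
Since $\gamma$ preserves uniform distributions, $\sum_tV_t(W)=\operatorname{vol}W$.

Both $\ell_t$ and $M_t$ are determined by the past. Given the past, the sample falls in $G_j\setminus M_t$ with probability
$$\frac{T\,V_t(G_j\setminus M_t)}{\sigma^{m-1}\ell_t}.$$
When it does, Lemma VI.5 shows that a new anchor is created. Writing $\mathcal A$ for the set of steps of this sweep that create an anchor, we obtain
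$$\mathbb E\operatorname{vol}(G_j\setminus M)\le\sum_t\mathbb E\,V_t(G_j\setminus M_t)\le\frac1T\,\mathbb E\sum_{t\in\mathcal A}\ell_t . \tag{8}$$

The first element of $\mathcal A$ contributes $\sigma$ to the last sum. Each later one contributes $A_2(b/T)^{2/(m-1)}$, where $b$ is the gap since the previous element. As $1\le b\le T$,
$$(b/T)^{2/(m-1)}\le(b/T)^\alpha\le T^{1-\alpha}\,b/T .$$
The gaps add up to at most $T$. So the right side of (8) is $O(T^{-\alpha})=O(\varepsilon)$.

A point of $S$ missing from the output lies outside all the $G_j$, or in some $G_j\setminus M$, or in $\Omega\setminus\hat\Omega$ for a listed patch. By (8) and Lemmas VI.4–VI.6, these sets have expected total volume $O(\varepsilon)$.

*Return to $B_0$.* There are $\asymp\tau^{-m}$ cubes. If $n\tau^m$ exceeds a suitable constant, we can afford $T\asymp n\tau^m$ in each. Rescaling multiplies volumes by $\tau^m$, so the expected total error is $O(T^{-\alpha})$. For smaller $n\tau^m$, we return the empty set.

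The output lies in the interior of $F$, where $C>0$. Indeed, if $C(x)=0$, moving from $x$ towards a nearest point of $K$ makes $C$ negative. ∎

## VII. OPTIMALITY RESULTS

**Theorem VII.1.** *Let $m\ge2$, $0<\tau\le1/10$ and $N=n\tau^m\ge1$. For every algorithm, possibly randomized, that makes at most $n$ queries, there is a non-empty compact $K$ on which its expected error is*

*(a) $\gtrsim N^{-1}$, if it uses sign queries;*

*(b) $\gtrsim N^{-2/(m-1)}$, even if it uses value queries;*

*(c) $\gtrsim N^{-2/(m+1)}$, if it uses sign queries chosen before any answer is seen;*

*(d) $\gtrsim N^{-2/(m+1)}$, if it uses sign queries and is deterministic.*

Together with Theorem VI.1, this gives the answer to our question.

**Corollary VII.1.** *Under the same assumptions, the minimax expected error with sign queries has order $(n\tau^m)^{-\alpha}$. For $m\ge3$, it has the same order with value queries.*

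For a fixed margin in $\mathbb R^3$, an error $\varepsilon$ thus takes $\Theta(1/\varepsilon)$ sign queries. At least order $1/\varepsilon^2$ are needed if either adaptivity or randomness is given up. Gains from combining the two are also known for some linear approximation problems; see [10] and its references.

The last statement concerns the critical dimension. The *bracketing entropy* of a class at scale $\delta$ is the logarithm of the least number of pairs $F^-\subset F^+$, with $\operatorname{vol}(F^+\setminus F^-)\le\delta$, needed to enclose every member between the two sets of a pair.

**Proposition VII.1.** *For $m=3$ and $\tau=1/10$, the free sets have bracketing entropy $\gtrsim1/\delta$ for small $\delta$. There is a class of subsets of $[0,1]^3$, with bracketing entropy $O(1/\delta)$, on which every randomized algorithm making at most $n\ge2$ membership queries has worst-case expected error $\gtrsim(\log n)/n$.*

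Both proofs use the following lemma.

**Lemma VII.1.** *Let a deterministic algorithm query a random set $F$. Suppose that the answers outside a region $W$ are not random, and that the answers in $W\setminus F$ are negative. Suppose also that $F\cap W$ has a fixed volume $v$, and that each point of $W$ lies in $F$ with probability at most $p\le1/4$. Then at least one of the following holds:*

- *The expected error in $W$ is at least $3v/4$.*
- *There is a fixed list of $\lfloor1/(4p)\rfloor$ queries in $W$ which, with probability at least $3/4$, are all made.*

*Proof:* Run the algorithm with negative answers throughout $W$, until it stops or has made $\lfloor1/(4p)\rfloor$ queries there. The true run agrees with this one on an event of probability at least $3/4$. If the limit is reached, the second alternative holds. Otherwise, let $O$ be the part of the output in $W$. The event contributes at least
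$$\tfrac34(v+\operatorname{vol}O)-2p\operatorname{vol}O\ge\tfrac34v$$
to the expected error. ∎

*Proof of Theorem VII.1:* We rescale so that the margin is $1$ and the box is $[0,R]^m$, with $R=1/\tau\ge10$. Then $n=NR^m$, and errors are multiplied by $R^m$. We may use unbounded closed sets $K$, since intersecting them with a large ball does not change $C$ on the box. When $K$ is drawn at random, it suffices by averaging to treat deterministic algorithms. Below, $c>0$ is a small constant depending only on $m$.

(a) Place $J\asymp R^m$ unit cubes in the box, at mutual distances at least $2$. Let $\kappa$ be the least integer with $\kappa^m\ge32n/J$, so that $\kappa^m\asymp N$. Divide each unit cube into $\kappa^m$ equal subcubes. Independently in each unit cube, choose a subcube uniformly and put a closed ball of radius $1/(4\kappa)$ at its centre. Each ball has volume $v\asymp1/N$.

Let $F$ be the union of these balls, and let $K=\{k:\operatorname{dist}(k,F)\ge1\}$. The free set is exactly $F$. Indeed, if $0<\operatorname{dist}(x,F)<1$ and $q$ is the nearest point of $F$, then $q+(x-q)/|x-q|$ lies in $K$, at distance less than $1$ from $x$.

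Apply Lemma VII.1 to one unit cube $W$, with $p=\kappa^{-m}$, conditionally on the other balls. We get
$$\frac{\mathbb E[\text{queries in }W]}{3\kappa^m/32}+\frac{\mathbb E[\text{error in }W]}{3v/4}\ge1 .$$
Over the $J$ cubes, the first terms add up to at most $J/3$. So the expected error is at least $Jv/2\gtrsim R^m/N$.

(b) We use independent perturbations, a standard device for such bounds [9]. Let $0<\delta\le1/100$, $a\in[0,4)$ and $K_0=\{x:x_m\in a+4\mathbb Z\}$. Consider the points $k=(w,b+\delta)$ with $w\in6\sqrt\delta\,\mathbb Z^{m-1}$ and $b\in a+4\mathbb Z$. Adding $k$ to $K_0$ removes from the free set the cap
$$\{x:|x-k|<1,\ x_m\ge b+1\},$$
whose volume is $\asymp\delta^{(m+1)/2}$.

Uniformly in $a$, there are $J\asymp R^m\delta^{-(m-1)/2}$ points whose caps lie in the box. Add each of them to $K_0$ independently with probability $1/2$.

The point $k$ can affect $C(x)$ only if $|x-k|<\operatorname{dist}(x,K_0)$. This forces $0<x_m-b<3$ and $|\pi_mx-w|^2<6\delta$. These regions are disjoint for different $k$, so a value query reveals at most one of the $J$ bits. Each unrevealed bit causes an expected error of half the volume of its cap.

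With $\delta=cN^{-2/(m-1)}$ we have $J\ge2n$. The expected error is then $\gtrsim J\delta^{(m+1)/2}\asymp R^m\delta$.

(c) Use the same construction with $a$ uniform in $[0,4)$. The sign at $x$ depends on a bit only if $x_m\in a+4\mathbb Z+[1,1+\delta]$. For a query fixed in advance, this has probability $\delta/4$. So at most $n\delta/4$ bits are revealed on average. For $\delta=cN^{-2/(m+1)}$, this is at most half of the smallest possible $J$. The expected error is again $\gtrsim R^m\delta$.

(d) Run the algorithm with $K$ equal to the box. Every answer is negative and the free set is empty. Put $\delta=cN^{-2/(m+1)}$. By averaging, there is an $a$ for which at most $n\delta/2$ of the queries lie in
$$\Sigma=\{x:\operatorname{dist}(x_m,a+4\mathbb Z)\le\delta\}.$$
Let $K'$ consist of $\{x:\operatorname{dist}(x_m,a+4\mathbb Z)\ge1+\delta\}$, together with the points $q+(1-\delta)e_m$ for the queries $q\in\Sigma$. All the answers are negative for $K'$ too, so the output is the same.

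The part of $\Sigma$ in the box has volume $\gtrsim R^m\delta$. Each added point removes from it a cap of height at most $3\delta$. The total volume removed is $O(n\delta\cdot\delta^{(m+1)/2})$, which is at most half of that part when $c$ is small. So the free set of $K'$ has volume $\gtrsim R^m\delta$. The error for $K$ or for $K'$ is at least half this volume. ∎

*Proof of Proposition VII.1:* For $m=3$ and $R=10$, the construction in (b) has $J\asymp1/\delta$ caps of volume $\asymp\delta^2$. There are $e^{\Omega(J)}$ binary strings of length $J$ at mutual Hamming distance at least $J/8$ (the Varshamov–Gilbert bound). They give free sets at mutual distance $\gtrsim\delta$, which proves the first claim.

For the second, fix a depth $k\ge1$. Assign the interval $[0,1)$ to the square $[0,1)^2$. For $1\le l\le k$, assign to each half-open dyadic square $q$ of side $2^{-l}$ one of the four quarters of the interval of its parent $q^+$, and call it $I_q$. Let $F$ be the union of the sets $q\times I_q$ at level $k$. It has volume $4^{-k}$. Our class consists of all these sets, over all depths.

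There are $e^{O(4^l)}$ sets of depth at most $l$. Every deeper set lies between $\emptyset$ and a set of depth $l$. So the bracketing entropy is $O(1/\delta)$.

Now let $k$ be least with $k4^k\ge4n$, and choose all the quarters independently and uniformly. We may assume that the algorithm is deterministic. Let $\nu_q$ count its queries in $q\times(I_{q^+}\setminus I_q)$. These regions are disjoint, so $\sum_q\nu_q\le n$.

Fix $q$ at level $l$, and condition on the choices at all squares not contained in $q$. Lemma VII.1 applies with $W=q\times I_{q^+}$, $v=4^{-l-k}$ and $p=4^{l-k-1}$. In its second alternative, each of the $4^{k-l}$ listed queries is made and counted by $\nu_q$ with probability at least $3/4-1/4$. Hence
$$2\cdot4^{l-k}\,\mathbb E\nu_q+\tfrac43\,4^{l+k}\,\mathbb E[\text{error in }W]\ge1 .$$
Average over the $4^l$ squares of level $l$, whose regions $W$ are disjoint, and then over $l=1,\dots,k$. This gives
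$$\frac{2n}{k4^k}+\tfrac43\,4^k\,\mathbb E[\text{error}]\ge1 .$$
The first term is at most $1/2$. So the expected error is at least $\frac38\,4^{-k}\gtrsim(\log n)/n$. ∎
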